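# The Price of the Actor: Minimax Regret of Online RL under Bellman Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value-incentivized actor-critic (VAC) method of Yang, Dai, Xiao and Chi (2025) explores by optimizing an actor and a critic jointly under a Bellman consistency penalty. Its $\widetilde O(dH^2\sqrt T)$ regret bound appears loose in two ways: it exceeds the minimax rate of linear MDPs by $\sqrt H$, and its proof takes a union bound over actors. We show that no algorithm can avoid either cost under the structure that the method uses. Suppose a $d$-dimensional linear critic class is closed under the evaluation operators of an actor class with $e^m$ policies per step, where $m\ge d$. Under mild size conditions, the minimax regret is $\widetilde\Theta(\min\{HT,H^2\sqrt{dmT}\})$, and VAC attains it. The lower bound uses known rewards in $[0,1]$, covers learners that play outside the actor class, and persists when $Q^\star$ is linear. In discounted MDPs, the minimax sample complexity is $\widetilde\Theta\big(dm/((1-\gamma)^4\varepsilon^2)\big)$.

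## 1 Introduction

Actor-critic methods in online reinforcement learning (RL) maintain two function classes, one for policies and one for their values. The critic only has to evaluate the policies that the actor can express, so it need not be closed under maximization over actions.

Yang et al. (2025) turned this feature into an exploration algorithm. They interpreted the MEX objective (Liu et al., 2023) as a regularized Lagrangian and replaced its Bellman optimality constraint by the Bellman consistency equation. The resulting method, VAC, has regret $\widetilde O(dH^2\sqrt T)$ over $T$ episodes of a linear Markov decision process (MDP) with dimension $d$ and horizon $H$.

Two improvements suggest themselves. First, the analysis charges a variance of $H^2$ at every step. In tabular and linear MDPs, the law of total variance saves a factor $\sqrt H$ over such arguments. Second, the analysis covers the actor class by a net. This is cheap for the softmax actors of Yang et al., but expensive for an actor with its own architecture. One might hope to avoid it, since the greedy policy of $Q^\pi$ is always at least as good as $\pi$.

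> *If the critic is complete only for the actor's policies, can any algorithm improve the horizon dependence of VAC, or avoid paying for the size of the actor class?*

### 1.1 Our contribution

Both answers are negative. Let $m$ bound the logarithm of the number of actor policies at each step.

- *A lower bound for all algorithms.* Every learner incurs regret $\Omega(\min\{HT,H^2\sqrt{dmT}\})$, even though the actor class contains a policy that is optimal from the initial state. At $m=d$, this gives the rate $dH^2\sqrt T$ of Yang et al.

- *Optimality of VAC.* An adaptation of their analysis gives $\widetilde O(H^2\sqrt{d(d+m)T})$ for any actor class. For $m\ge d$, the bounds match in all four parameters up to logarithms.

- *Extensions.* The lower bound survives the additional assumption that $Q^\star$ is linear. It also holds with two actions, at the cost of one logarithm. In discounted MDPs, the factor $(1-\gamma)^{-5}$ in the sample complexity of VAC can be reduced to $(1-\gamma)^{-4}$, and no further.

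The hard instances are necessarily not linear MDPs. Our results concern the larger class of problems on which the consistency formulation is valid.

### 1.2 Related work

**Horizon dependence in online RL.** Variance arguments give the optimal factors $H^{3/2}$ for tabular regret (Azar et al., 2017) and $(1-\gamma)^{-3}$ for tabular sample complexity (Azar et al., 2013). In linear MDPs, the minimax regret is $\widetilde\Theta(dH^{3/2}\sqrt T)$ (Zhou et al., 2021; He et al., 2023; Agarwal et al., 2023). The lower bounds of Zanette et al. (2020, 2021) add up over the steps, but in models where the reward noise at one step can be as large as the whole value range. None of these lower bounds grows with an actor class.

**Completeness relative to a policy class.** Closure under evaluation operators underlies the work of Antos et al. (2008) and Xie et al. (2021), whose upper bounds involve the complexity of the policy class. Zanette et al. (2021) call it *Bellman restricted closedness*. Recent studies of explicitly parameterized actors include Lin et al. (2026) and Li et al. (2026). We know of no earlier proof that online learning under this assumption must pay for the actor class.

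**Lower bounds for policy learning.** Du et al. (2020), Jia et al. (2023) and Krishnamurthy et al. (2025) prove hardness of policy learning without a small complete critic class. Our construction must preserve exact completeness while hiding the good actor. Its flat value landscape resembles the ReLU bandit of Dong et al. (2021). We use the classical second-moment method (Ingster and Suslina, 2003), which Foster et al. (2022) applied to offline RL. To make $Q^\star$ linear, we attach a variant of the constructions of Weisz et al. (2021) and Wang et al. (2021).

**Paper organization and notation.** Section 2 recalls the setting. Section 3 gives the construction and the main results, and the appendices contain the proofs. We write $[n]=\{1,\dots,n\}$ and $f(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}f(s,a)$. The letters $c,C$ denote positive absolute constants, and $C_0$ is a sufficiently large absolute constant.

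## 2 Background and Motivation

### 2.1 Background

**Episodic MDPs.** We consider finite MDPs with horizon $H$ and unknown kernels $P_h$. The rewards $r_h(s,a)\in[0,1]$ and the initial distribution $\rho$ are known. Action sets may depend on the state, since duplicating actions restores a common set. A learner that plays $\pi_1,\dots,\pi_T$ has

$$\mathsf{Regret}(T)=\sum_{t=1}^T\big(V^\star(\rho)-V^{\pi_t}(\rho)\big).$$

For $f=(f_h)_{h\in[H]}$ with $f_{H+1}=0$, define

$$\mathbb P_h^\pi f(s,a)=r_h(s,a)+\mathbb E_{s'\sim P_h(\cdot|s,a)}f_{h+1}(s',\pi_{h+1}),\qquad V_f^\pi(\rho)=\mathbb E_{s\sim\rho}f_1(s,\pi_1).$$

**The VAC method.** Given a critic class $\mathcal Q=\prod_h\mathcal Q_h$ and an actor class $\mathcal P=\prod_h\mathcal P_h$, VAC plays the policy in

$$(f_t,\pi_t)\in\arg\max_{f\in\mathcal Q,\ \pi\in\mathcal P}\Big\{V_f^\pi(\rho)-\alpha\sum_h\mathcal L_{t,h}(f,\pi)\Big\},\tag{1}$$

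where

$$\mathcal L_{t,h}(f,\pi)=\sum\big(Y-f_h(s,a)\big)^2-\min_{g\in\mathcal Q_h}\sum\big(Y-g(s,a)\big)^2,\qquad Y=r_h(s,a)+f_{h+1}(s',\pi_{h+1}).$$

The sums run over the step-$h$ transitions $(s,a,s')$ of earlier episodes. Yang et al. average over the next action outside the square. This gives the same loss, because the extra variance terms cancel.

### 2.2 Motivation: variance away from the optimal trajectory

Objective (1) relaxes the program

$$\max_{f\in\mathcal Q,\ \pi\in\mathcal P}V_f^\pi(\rho)\quad\text{subject to}\quad f_h=\mathbb P_h^\pi f\ \text{ for all }h.$$

If $\mathcal Q$ is closed under the operators $\mathbb P^\pi$, this program has value $V^\star(\rho)$ exactly when some actor $\pi^\circ$ is optimal from $\rho$.

Such an actor may behave erratically at states it never visits. The law of total variance controls $V^{\pi^\circ}$ along the trajectory of $\pi^\circ$, but the learner has to identify $\pi^\circ$ from other trajectories. On those, $V^{\pi^\circ}$ can fluctuate by order $H$ at each of order $H$ steps. We construct an MDP in which these fluctuations carry essentially all the available information.

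## 3 A Matching Lower Bound

### 3.1 Construction

Fix integers $n,k,L,J$ and a small $\beta>0$, all chosen in (5) below. Let

$$\mathcal V=\{0,\dots,n-1\}\times\{0,\tfrac1L,\dots,\tfrac{L-1}L\}^k,\qquad\mathcal W=\mathcal V\times[J].$$

Write $a=(i_a,u_a)$ for $a\in\mathcal V$, and set $D(v,a)=\|u_v-u_a\|_2^2/k\in[0,1]$. Elements $w=(v,j)$ of $\mathcal W$ are called *keys*.

**States.** There is a hub $o$ with action set $\mathcal V$, and an absorbing failure state $\bot$. The other states are *gates*, of two kinds:

- plain gates $(a,x)$, with $a\in\mathcal V$ and $x\in\{\pm1\}^{\mathcal W}$;
- marked gates $[a,w]$, with $a\in\mathcal V$ and $w\in\mathcal W$.

Gates have two actions, $\mathsf{go}$ and $\mathsf{stop}$. Let $\psi(s,\mathsf{go})=1-\beta$ at plain gates and $\psi(s,\mathsf{go})=1$ at marked gates. Let $\psi=0$ at every other state-action pair. A gate leads to $o$ with probability $\psi$, and to $\bot$ otherwise.

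**Actors.** Each key $w=(v,j)$ defines a one-step policy $\pi^w$. At the hub it plays $v$. At a gate $s$ it plays $\mathsf{go}$ with probability $\sigma_w(s)/\psi(s,\mathsf{go})$, where

$$\sigma_w(a,x)=1-\beta-\frac{D(v,a)}4(1-x_w),\qquad\sigma_w[a,w']=1-\beta-\frac{D(v,a)}4+\beta\mathbf 1\{w'=w\}.$$

For $\beta\le1/2$ these are valid probabilities, and $\psi(s,\pi^w)=\sigma_w(s)$.

**The unknown kernel.** For $v\in\mathcal V$, define

$$\mathcal N(v)=\{a:i_a=i_v,\ D(v,a)<4\beta\},\qquad b(v,a)=\begin{cases}4\beta/D(v,a)&\text{if }i_a=i_v\text{ and }D(v,a)\ge4\beta,\\0&\text{otherwise.}\end{cases}$$

Under the kernel $P^w$ with $w=(v,j)$, a hub action $a\in\mathcal N(v)$ leads to the marked gate $[a,w]$. Any other hub action leads to a plain gate $(a,x)$, where $x$ has density $1+b(v,a)x_w$ with respect to the uniform law.

**Critics.** Let $\mathcal G$ be the span of the following functions of $a\in\mathcal V$: the $n$ indicators $\mathbf 1\{i_a=i\}$, the $k$ coordinates of $u_a$, and $\|u_a\|_2^2$. It contains the constants and every $D(v,\cdot)$. The critic space is

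$$\mathcal F=\{\lambda\psi(s,a)+\mathbf 1\{s=o\}q(a):\lambda\in\mathbb R,\ q\in\mathcal G\},\qquad\dim\mathcal F\le n+k+2.$$

Marked gates offer an advantage $\beta$ only on the tiny set $\mathcal N(v)$. The bias $b$ extends this advantage to a linear function of the action, but only for the actor $\pi^w$. A typical query carries information of order $\beta^2/n$ about the key, and singling out the biased coordinate requires information of order $\log J$. We can therefore take $\beta\asymp\sqrt{dm/T}$. A chain of order $H$ copies then costs order $H^2\beta$ per episode.

### 3.2 Theoretical guarantees

**Assumption 1 (linear critic).** $\mathcal Q_h=\{f\in\mathcal F_h:\|f\|_\infty\le H+1-h\}$ for a known linear space $\mathcal F_h$ of dimension at most $d$.

**Assumption 2 (actor class).** The class $\mathcal P$ is known, $\log|\mathcal P_h|\le m$ for all $h$, and $\max_{\pi\in\mathcal P}V^\pi(\rho)=V^\star(\rho)$.

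**Assumption 3 (completeness).** $\mathbb P_h^\pi f\in\mathcal Q_h$ for all $f\in\mathcal Q$, $\pi\in\mathcal P$ and $h\in[H]$.

By Lemma 1, the class in Assumption 1 can be written with the feature and parameter norms required by Yang et al. Assumption 3 is their completeness condition.

Call a triple of integers $d,m,N\ge2$ *admissible* if

$$N\ge dm,\qquad m\ge C_0\log N,\qquad d\ge C_0\frac{\log N}{\log(2N/(dm))}.\tag{2}$$

When $N\ge(dm)^2$, the last condition holds for every $d\ge2C_0$. Thus the results below include the regime of fixed dimension and arbitrarily many episodes.

**Theorem 1 (lower bound).** *Let $H\ge16$ and let $(d,m,T)$ be admissible. There is a finite family of MDPs, with common rewards and common classes $\mathcal Q,\mathcal P$ satisfying Assumptions 1–3, such that every algorithm has*

$$\mathbb E\,\mathsf{Regret}(T)\ge c\min\big\{HT,\ H^2\sqrt{dmT}\big\}\tag{3}$$

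*on some member of the family. The algorithm may be randomized and may play policies outside $\mathcal P$.*

**Theorem 2 (upper bound).** *Under Assumptions 1–3, let $\iota=\log(3TH)$ and $\alpha=H^{-1}\sqrt{d\iota/((m+d\iota)T)}$. Then VAC satisfies*

$$\mathbb E\,\mathsf{Regret}(T)\le CH^2\sqrt{d\iota(m+d\iota)T}.\tag{4}$$

*If $\mathcal P$ contains no optimal policy, the same bound holds against the best policy in $\mathcal P$.*

Regret never exceeds $HT$, so the two theorems match up to logarithms when $m\ge d$. In Theorem 2, $e^m$ can also be the size of a $1/T$-net of $\mathcal P_h$ in the metric $\max_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1$. The log-linear actors of Yang et al. then have $m=\widetilde O(d)$.

**Theorem 3 (extensions).** *In the setting of Theorem 1, each of the following holds.*

*(a) If $\min\{d,H\}\ge C_0\log(TH)$, then (3) holds for a family that also satisfies $Q^\star\in\mathcal Q$.*

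*(b) If $H\ge C_0\log T$, then the lower bound $c\min\{HT,H^2\sqrt{dmT}/\log T\}$ holds for a family with two actions.*

**The role of the softmax actor.** The family in part (a) meets the realizability, completeness, boundedness and covering assumptions of the general function approximation theorem of Yang et al. Its generalized Eluder coefficient is $\widetilde O(dH)$, since their bound on that coefficient uses only the linearity of Bellman residuals. The one hypothesis we change is that the actors are softmaxes of critics. With $d$ and $H$ of order $\log T$ and $m=\lfloor T/d\rfloor$, every algorithm has regret $\Omega(HT)$. That hypothesis therefore cannot be replaced by the existence of an actor that is optimal from $\rho$.

The dependence on $m$ does disappear if some actor is optimal at *every* state and step. For each point of a $1/T$-net of $\mathcal Q_h$, keep one actor that is $2/T$-greedy for it at all states, if one exists. The point nearest $Q_h^\star$ retains an actor that is $4/T$-greedy for $Q_h^\star$. The pruned class has $m=O(d\iota)$ and contains a $4H/T$-optimal policy, so Theorem 2 applies to it.

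**Extension to the infinite-horizon setting.** Appendix C shows that the minimax error after $N$ transitions is $\widetilde\Theta\big((1-\gamma)^{-2}\sqrt{dm/N}\big)$, capped at order $(1-\gamma)^{-1}$, for admissible $(d,m,N)$ with $m\ge d$. The lower bound allows a generative model. VAC attains it if it keeps every transition of each rollout, whereas the original version keeps only the last.

## 4 Conclusion

When completeness holds only for the actor's policies, the size of the actor class enters the leading term of the regret, and the usual $\sqrt H$ saving is unavailable. VAC is minimax optimal in this setting, up to logarithms, for $m\ge d$. A better guarantee must use further structure, such as closure under greedy backups. We have not determined the minimax rate for $m\ll d$.

## A Technical Lemmas

**Lemma 1 (Kiefer and Wolfowitz, 1960).** *Let $\mathcal F$ be a space of functions on a finite set, of dimension at most $d$. It has a basis $\bar\phi$, orthonormal under some probability measure, with $\|\bar\phi(z)\|_2^2\le d$ for all $z$. Consequently, $\phi=\bar\phi/\sqrt d$ satisfies $\|\phi(z)\|_2\le1$, and every $f=\phi^\top\theta$ satisfies $\|\theta\|_2\le\sqrt d\,\|f\|_\infty$.*

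The next lemma is a batched form of the elliptical potential argument (Abbasi-Yadkori et al., 2011).

**Lemma 2.** *Let $\mathcal F$ be as above. For $t\in[T]$, let $\mathcal E_t\in\mathcal F$ satisfy $\|\mathcal E_t\|_\infty\le2R$, and let $I_t$ be a list of at most $\tau$ points. For every $\alpha>0$,*

$$\sum_t\Big(\sum_{z\in I_t}\mathcal E_t(z)-\frac\alpha2\sum_{i<t}\sum_{z\in I_i}\mathcal E_t(z)^2\Big)\le2\alpha TR^2d+\Big(\frac1\alpha+4R\Big)\tau d\log(1+\tau T).$$

*Proof.* By Lemma 1, $\mathcal E_t=\phi^\top\theta_t$ with $\|\theta_t\|_2^2\le4R^2d$. Put

$$\Lambda_t=I+\sum_{i<t}\sum_{z\in I_i}\phi(z)\phi(z)^\top,\qquad p_t=\sum_{z\in I_t}\|\phi(z)\|_{\Lambda_t^{-1}}^2.$$

Since $\det\Lambda_{t+1}\ge(1+p_t)\det\Lambda_t$, we have $\sum_t\min\{1,p_t\}\le2d\log(1+\tau T)$. Each round with $p_t>1$ contributes at most $2R\tau$. In the other rounds, use

$$\sum_{z\in I_t}\mathcal E_t(z)\le\|\theta_t\|_{\Lambda_t}\sqrt{\tau p_t}\le\frac\alpha2\|\theta_t\|_2^2+\frac\alpha2\sum_{i<t}\sum_{z\in I_i}\mathcal E_t(z)^2+\frac{\tau p_t}{2\alpha}.$$

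Summing over $t$ proves the claim. ∎

## B Proofs for Episodic MDPs

### B.1 Proof of Theorem 1

**Notation and preparation.** For an admissible triple $(d,m,N)$, let $n$ be the power of two in $(d/4,d/2]$, and set

$$\Gamma=\frac m4,\quad J=\lceil16e^\Gamma\rceil,\quad\beta=2^{-10}\sqrt{\frac{n\Gamma}N},\quad\varrho=(256\beta)^{-2},\quad k=\max\Big\{8,\Big\lceil\frac{4\log(8N)}{\log\varrho}\Big\rceil\Big\}.\tag{5}$$

Let $L$ be the least power of two with $L^{-2}\le4\beta$.

Condition (2) implies $d,m\ge C_0$. Since $\varrho=16N/(n\Gamma)$, we get $128\le128N/(dm)\le\varrho\le N$. It follows that $L\le16\varrho^{1/4}\le\varrho$ and $k\log\varrho\le24\log N$. In particular, (2) gives $k\le24d/C_0$. Hence

$$\log|\mathcal V|\le25\log N,\qquad\log|\mathcal W|\le m,\qquad\dim\mathcal F\le\frac{3d}4,\qquad\beta\ge2^{-12}\sqrt{\frac{dm}N}.\tag{6}$$

We need two lemmas, proved in Appendix B.2.

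**Lemma 3 (closure).** *For all keys $w=(v,j)$ and $w'=(v',j')$, and all $a\in\mathcal V$,*

$$\mathbb E_{s\sim P^w(\cdot|o,a)}\sigma_{w'}(s)=1-\beta-\frac{D(v',a)}4+\beta\mathbf 1\{w'=w\}\mathbf 1\{i_a=i_v\}.\tag{7}$$

*Consequently, for every $f\in\mathcal F$, the function $(s,a)\mapsto\mathbb E_{s'\sim P^w(\cdot|s,a)}f(s',\pi^{w'})$ belongs to $\mathcal F$.*

**Lemma 4 (search).** *Choose the parameters by (5), and draw $w=(v,j)$ uniformly. Suppose an algorithm adaptively chooses at most $N$ actions $a_t\in\mathcal V$, and observes a fresh sample from $P^w(\cdot|o,a_t)$ after each. With probability at least $1/2$, none of its actions lies in $\mathcal N(v)$.*

**Step 1: the family.** Take $N=T$, and put $G=\lfloor H/8\rfloor$, $H_0=\lfloor H/2\rfloor$ and $R_0=H-H_0$. Draw independent uniform keys $w_p=(v_p,j_p)$ for $p\in[G]$.

Episodes start at $o$. Steps $2p-1$ and $2p$ form stage $p$ and use the kernel $P^{w_p}$. After step $2G$, the hub is absorbing and the other transitions are unchanged. The reward is $r_h(s,a)=\mathbf 1\{s=o,\ h>H_0\}$. At every step, take $\mathcal F_h=\mathcal F$ and $\mathcal P_h=\{\pi^w:w\in\mathcal W\}$.

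**Step 2: checking the assumptions.** The size bounds are in (6). An episode earns $R_0$ if it passes all $G$ gates, and zero otherwise. The actor that uses $\pi^{w_p}$ in stage $p$ reaches the gate $[v_p,w_p]$, where $\sigma_{w_p}=1$. It therefore earns $R_0=V^\star(\rho)$.

For $h\le2G$, Lemma 3 gives $\mathbb P_h^\pi f\in\mathcal F$. For $h>2G$,

$$\mathbb P_h^\pi f=r_h+f_{h+1}(o,\pi_{h+1})\big(\psi+\mathbf 1\{s=o\}\big)\in\mathcal F.$$

In both cases $\|\mathbb P_h^\pi f\|_\infty\le1+(H-h)$. Thus Assumptions 1–3 hold.

**Step 3: bounding the regret.** Let $Z$ count the episodes that reach $\bot$. The expected regret, averaged over the keys, is $R_0\,\mathbb EZ$.

Let $T_p$ count the visits to plain gates in stage $p$. Each such visit leads to failure with conditional probability at least $\beta$, and an episode fails at most once. Hence $\mathbb EZ\ge\beta\sum_p\mathbb ET_p$.

Fix $p$ and condition on the other keys. The whole interaction can be simulated with at most $T$ queries to $P^{w_p}(\cdot|o,\cdot)$. By Lemma 4, with probability at least $1/2$ the learner never sees a marked gate in stage $p$. On that event $T_p\ge T-Z$, so $\mathbb ET_p\ge T/2-\mathbb EZ$. Combining the two inequalities gives

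$$\mathbb EZ\ge\frac T2\cdot\frac{G\beta}{1+G\beta}\ge\frac T4\min\{1,G\beta\}.\tag{8}$$

Now use $R_0\ge H/2$, $G\ge H/16$ and (6). This proves (3) on average over the keys, and hence for some choice of keys. ∎

### B.2 Proof of key lemmas

#### B.2.1 Proof of Lemma 3

If $a\in\mathcal N(v)$, the next state is $[a,w]$ and $i_a=i_v$, so (7) is the definition of $\sigma_{w'}$. If $a\notin\mathcal N(v)$, then

$$\mathbb Ex_{w'}=b(v,a)\mathbf 1\{w'=w\},\qquad\frac{D(v,a)}4\,b(v,a)=\beta\mathbf 1\{i_a=i_v\},$$

which again gives (7). The right side of (7), as a function of $a$, belongs to $\mathcal G$. Call it $\bar q$.

Let $f=\lambda\psi+\mathbf 1\{s=o\}q$. Then $f(s',\pi^{w'})$ equals $q(v')$ at the hub, $\lambda\sigma_{w'}(s')$ at a gate, and zero at $\bot$. Its conditional expectation is therefore $q(v')\psi+\lambda\mathbf 1\{s=o\}\bar q\in\mathcal F$. ∎

#### B.2.2 Proof of Lemma 4

We may assume that the algorithm is deterministic and makes exactly $N$ queries.

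**Step 1: a fixed query.** Fix $a$ and let $v$ be uniform. For $\delta\ge L^{-2}$, each coordinate $l$ satisfies

$$\mathbb Ee^{-(u_{v,l}-u_{a,l})^2/\delta}\le\frac1L\sum_{z\in\mathbb Z}e^{-z^2/(L^2\delta)}\le\frac1L+\sqrt{\pi\delta}\le(1+\sqrt\pi)\sqrt\delta.$$

Independence of the coordinates and Markov's inequality give

$$\Pr\big(D(v,a)\le\delta\big)\le\big(e(1+\sqrt\pi)\sqrt\delta\big)^k\le(64\delta)^{k/2}.$$

Taking $\delta=4\beta$ yields

$$\Pr\big(a\in\mathcal N(v)\big)\le\varrho^{-k/4}\le\frac1{8N}.\tag{9}$$

Since $k\ge8$, the same estimate gives

$$\mathbb E\big[D^{-2}\mathbf 1\{D\ge4\beta\}\big]\le\int_0^{(4\beta)^{-2}}\Pr(D\le y^{-1/2})\,dy\le\int_0^\infty\min\{1,(2^{12}/y)^2\}\,dy=2^{13}.$$

The index $i_v$ is independent of $u_v$, so

$$\mathbb E\,b(v,a)^2\le\frac{2^{17}\beta^2}n=\frac\Gamma{8N}.\tag{10}$$

**Step 2: a reference experiment.** Let $\Pr_0$ be the law of the transcript when each query $a_t$ is answered by $(a_t,x_t)$, with $x_t$ fresh and uniform. This law does not depend on the key. Define

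$$E_v=\Big\{a_t\notin\mathcal N(v)\text{ for all }t\le N,\ \text{ and }\ \sum_{t\le N}b(v,a_t)^2\le\Gamma\Big\}.$$

Apply (9) with a union bound, and (10) with Markov's inequality. The average of $\Pr_0(E_v)$ over $v$ is at least $3/4$.

**Step 3: change of measure.** Fix $v$, and put

$$\tilde b_t=b(v,a_t)\,\mathbf 1\Big\{\sum_{i\le t}b(v,a_i)^2\le\Gamma\Big\},\qquad M_j=\prod_{t\le N}\big(1+\tilde b_t\,x_{t,(v,j)}\big).$$

Each $\tilde b_t$ is determined before $x_t$ is drawn, and $\sum_t\tilde b_t^2\le\Gamma$ always. Under $\Pr_0$, the coordinates of $x_t$ are independent uniform signs. Successive conditioning therefore gives, for $j\ne j'$,

$$\mathbb E_0M_j=1,\qquad\mathbb E_0M_jM_{j'}=1,\qquad\mathbb E_0\frac{M_j^2}{\prod_t(1+\tilde b_t^2)}=1.$$

Thus $\mathbb E_0M_j^2\le e^\Gamma$, and $\bar M=J^{-1}\sum_jM_j$ has variance at most $e^\Gamma/J\le1/16$.

On $E_v$, all answers are plain gates and no truncation occurs. Hence $M_j$ is the likelihood ratio of the key $(v,j)$ on that event. It follows that

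$$\frac1J\sum_j\Pr\nolimits_{(v,j)}(E_v)=\mathbb E_0[\bar M\mathbf 1_{E_v}]\ge\Pr\nolimits_0(E_v)-\mathbb E_0|\bar M-1|\ge\Pr\nolimits_0(E_v)-\frac14.$$

Averaging over $v$ completes the proof. ∎

### B.3 Proof of Theorem 2

We follow the regret decomposition of Yang et al., keeping the two class sizes separate. To reuse the argument in Appendix C, let $\nu$ be the number of regression problems (indexed by $h$), $R$ the bound on the critics, and $\tau$ a bound on the number of transitions added to each problem per round. Here $(\nu,R,\tau)=(H,H,1)$ and $\iota=\log(3TR)$.

**Step 1: concentration.** Fix $h,f,\pi$ and $g\in\mathcal Q_h$. For each transition, put $\mathcal E=(g-\mathbb P_h^\pi f)(s,a)$ and $\xi=Y-\mathbb P_h^\pi f(s,a)$. Given the past and $(s,a)$, the variable $\xi$ is centered and lies in an interval of length $2R$. By Hoeffding's lemma,

$$\exp\Big\{\frac1{4R^2}\sum\big(2\mathcal E\xi-\mathcal E^2/2\big)\Big\}$$

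is a supermartingale in the number of transitions. Also, $(Y-g)^2-(Y-\mathbb P_h^\pi f)^2=\mathcal E^2-2\mathcal E\xi$.

Apply Ville's inequality, with a union bound over $h$, over $\pi_{h+1}$, and over sup-norm nets of radius $R/(\tau T)$ for $g$ and $f_{h+1}$. Each net has at most $(3\tau T)^d$ points. Passing to a net point changes each summand by $O(R^2/(\tau T))$, as does passing to a $1/(\tau T)$-net of actors.

Thus, with probability at least $1-(TR)^{-4}$, for all $h,f,\pi,g$ and every prefix of at most $\tau T$ transitions,

$$\sum\big[(Y-g)^2-(Y-\mathbb P_h^\pi f)^2\big]\ge\frac12\sum(g-\mathbb P_h^\pi f)^2-\Delta,\qquad\Delta=CR^2(m+d\iota).\tag{11}$$

**Step 2: optimism.** Let $\pi^\circ$ be the best actor. Completeness implies $Q^{\pi^\circ}\in\mathcal Q$. Since $Q_h^{\pi^\circ}=\mathbb P_h^{\pi^\circ}Q^{\pi^\circ}$, inequality (11) gives $\mathcal L_{t,h}(Q^{\pi^\circ},\pi^\circ)\le\Delta$.

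Put $\mathcal E_{t,h}=f_{t,h}-\mathbb P_h^{\pi_t}f_t\in\mathcal F_h$, and let $I_{t,h}$ list the state-action pairs added to problem $h$ in round $t$. The function $\mathbb P_h^{\pi_t}f_t$ is feasible in the inner minimum of the loss. So (11), with $g=f_{t,h}$, gives

$$\mathcal L_{t,h}(f_t,\pi_t)\ge\frac12\sum_{i<t}\sum_{z\in I_{i,h}}\mathcal E_{t,h}(z)^2-\Delta.$$

Comparing the two pairs in (1), we obtain

$$V^{\pi^\circ}(\rho)-V_{f_t}^{\pi_t}(\rho)\le2\alpha\nu\Delta-\frac\alpha2\sum_h\sum_{i<t}\sum_{z\in I_{i,h}}\mathcal E_{t,h}(z)^2.\tag{12}$$

**Step 3: combining the bounds.** By telescoping, $S_t=\sum_h\sum_{z\in I_{t,h}}\mathcal E_{t,h}(z)$ has conditional mean $V_{f_t}^{\pi_t}(\rho)-V^{\pi_t}(\rho)$. The expected regret against $\pi^\circ$ is therefore $\mathbb E\Xi$, where

$$\Xi=\sum_t\big(V^{\pi^\circ}(\rho)-V_{f_t}^{\pi_t}(\rho)+S_t\big).$$

On the event (11), inequality (12) and Lemma 2 give

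$$\Xi\le C\nu\Big(\alpha TR^2(m+d\iota)+\frac{\tau d\iota}\alpha+R\tau d\iota\Big).\tag{13}$$

Since $(\mathbb E\Xi^2)^{1/2}=O(TR^2)$, the complementary event contributes $O(1)$ by Cauchy–Schwarz. Substituting $(\nu,R,\tau)=(H,H,1)$ and the stated $\alpha$ proves (4). ∎

### B.4 Proof of Theorem 3

#### B.4.1 Making $Q^\star$ linear

We add a detour that has value $R_0$ from every gate, but that the learner is very unlikely to complete.

**Step 1: the detour.** Let $\mathcal Y$ be a set of $K=(TH)^3$ labels. Random sign vectors and Hoeffding's inequality provide unit vectors $z_y\in\mathbb R^{k'}$, with $k'=O(\log K)$ and $|\langle z_y,z_{y'}\rangle|\le1/5$ for $y\ne y'$. Put

$$\kappa(y,y')=\tfrac38+\tfrac58\langle z_y,z_{y'}\rangle.$$

Then $\kappa(y,y)=1$, and $\kappa(y,y')\in[1/4,1/2]$ for $y\ne y'$.

Add an entrance state $y_0$, the states $\mathcal Y$, and a goal state $\top$, all with zero reward. Set $\kappa(y_0,y)=1$. Every gate gets a third action, $\mathsf{detour}$, which leads to $y_0$. The actions at $s\in\{y_0\}\cup\mathcal Y$ are $\mathsf{stop}$ and the labels $y\in\mathcal Y\setminus\{s\}$. The actions at $\top$ are $\mathsf{go}$ and $\mathsf{stop}$.

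Draw $y^\star$ uniformly from $\mathcal Y$, independently of the keys. The new transitions are as follows.

- For $h<H_0$, action $y$ at $s$ succeeds with probability $\kappa(s,y)$. Success leads to state $y$ if $y\ne y^\star$, and to $\top$ if $y=y^\star$. At $\top$, $\mathsf{go}$ stays at $\top$.
- For $h=H_0$, action $y$ at $s$ leads to $o$ with probability $\kappa(s,y)\kappa(y,y^\star)$. At $\top$, $\mathsf{go}$ leads to $o$.
- All remaining probability from the new states goes to $\bot$, including everything after step $H_0$.

The actors never take the detour, and play $\mathsf{stop}$ at all new states.

Enlarge $\mathcal F$ by the indicator of $\mathsf{detour}$, the indicator of $(\top,\mathsf{go})$, and the functions $(s,y)\mapsto\kappa(s,y)\kappa(y,y')$ for $y'\in\mathcal Y$. Extend all functions by zero elsewhere. The dimension grows by at most $k'+3\le d/4$.

**Step 2: completeness.** The new features vanish on every action that an actor plays. Hence the backups at old states are unchanged, and vanish on $\mathsf{detour}$. At new states, the backup is zero unless $h=H_0$. At that step it is a multiple of the probability of moving to $o$, which lies in the span of the new features. So Assumption 3 holds. Assumption 2 also holds, since the optimal value is still $R_0$.

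**Step 3: realizability.** We claim that for $h\le H_0$,

$$Q_h^\star(s,y)=R_0\,\kappa(s,y)\kappa(y,y^\star),\qquad Q_h^\star(\top,\mathsf{go})=R_0.$$

This is immediate for $h=H_0$. Suppose it holds at step $h$, and consider a label state $y\ne y^\star$. Action $y^\star$ has value $R_0\kappa(y,y^\star)\ge R_0/4$, while every other action has value at most $R_0/4$. Thus $V_h^\star(y)=R_0\kappa(y,y^\star)$, which proves the claim at step $h-1$.

In particular, $V_h^\star(y_0)=R_0$ for $h\le H_0$. For $h>H_0$, $Q_h^\star$ vanishes on the new states. At gates,

$$Q_h^\star=V_{h+1}^\star(o)\,\psi+V_{h+1}^\star(y_0)\,\mathbf 1\{a=\mathsf{detour}\}.$$

At the hub, $Q_h^\star$ is constant in the action. For $h\le2G$ it equals $R_0$, because $2G+2\le H_0$. For $h>2G$ the hub is absorbing. Hence $Q^\star\in\mathcal Q$.

**Step 4: the regret.** Consider a dummy MDP in which a successful action $y$ always leads to state $y$, and all new states lead to $\bot$ at step $H_0$. Its detour earns nothing and can be simulated by the learner. So the averaged bound of Appendix B.1 applies to it.

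Couple the real and dummy runs until the learner plays $y^\star$ or occupies a new state at step $H_0$. The dummy run is independent of $y^\star$, so the first event has probability at most $TH/K$. The second requires at least $H_0-2G-2\ge H/4-3$ consecutive successful moves between labels in some episode. It has probability at most $T2^{3-H/4}$.

These probabilities sum to at most $2(TH)^{-2}$. The expected regrets therefore differ by at most $2/(TH)$, which is absorbed into the constant in (3). ∎

#### B.4.2 Two actions

Encode $a\in\mathcal V$ by the $\ell=\log_2|\mathcal V|=O(\log T)$ binary digits of $i_a$ and of the coordinates of $u_a$. Replace the hub decision by a binary tree rooted at $o$, in which the learner chooses these digits one at a time. The last digit triggers the transition $P^{w_p}(\cdot|o,a)$.

A stage now takes $\ell+1$ steps, and we use $G=\lfloor H/(4(\ell+1))\rfloor$ stages. The rewards and the final absorbing phase are unchanged. A state of the wrong type or depth for the current step leads to $\bot$, and all critics vanish on it.

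The classes depend on the step:

- At a tree step, $\mathcal P_h$ consists of the two constant policies. The space $\mathcal F_h$ consists of the functions $(z,\epsilon)\mapsto q(z\epsilon0\cdots0)$ with $q\in\mathcal G$, where $z$ is the current prefix and $\epsilon$ is the chosen digit.
- At a gate step, $\mathcal P_h$ consists of the gate rules of the $\pi^w$, and $\mathcal F_h=\operatorname{span}\{\psi\}$.
- After the last stage, $\mathcal P_h$ is a single policy, and $\mathcal F_h=\operatorname{span}\{\mathbf 1\{s=o\}\}$.

Appending a fixed digit either applies a fixed map to $i_a$ or translates $u_a$ by a fixed vector. Both operations preserve $\mathcal G$, which gives completeness inside the tree. At the last digit, completeness follows from (7). The backup at a gate is a multiple of $\psi$, and the backup after the last stage is a multiple of $\mathbf 1\{s=o\}$.

The product class contains the policy that spells $v_p$ and then uses $\pi^{w_p}$ in each stage, and this policy is optimal. The proof of (8) is unchanged, and now $G\ge cH/\log T$. ∎

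## C Discounted MDPs

### C.1 Setting and guarantees

Let $\gamma\in[1/2,1)$ and $R=(1-\gamma)^{-1}$. Assumptions 1–3 now refer to a single class $\mathcal Q=\{f\in\mathcal F:\|f\|_\infty\le R\}$, a single class $\mathcal P$ of stationary policies, and the operator

$$\mathbb P^\pi f(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}f(s',\pi).$$

We run (1) with one loss term and target $Y=r(s,a)+\gamma f(s',\pi)$. Each round follows $\pi_t$ from $\rho$, stops with probability $1-\gamma$ after each transition, and stores all the transitions.

**Theorem 4.**

*(a) Let $(d,m,N)$ be admissible. There is a family satisfying Assumptions 1–3, with common rewards and classes, for which the following holds. Any algorithm that makes fewer than $N$ generative-model queries and returns a stationary policy $\hat\pi$ has, on some member of the family,*

$$\mathbb E\big[V^\star(\rho)-V^{\hat\pi}(\rho)\big]\ge c\min\big\{R,\ R^2\sqrt{dm/N}\big\}.$$

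*(b) Under Assumptions 1–3, let $\varepsilon\in(0,R]$. With suitable $T$ and $\alpha$, a uniformly chosen iterate of VAC has expected suboptimality at most $\varepsilon$, using $\widetilde O\big(d(d+m)R^4/\varepsilon^2\big)$ transitions.*

### C.2 Proof of Theorem 4

**Lower bound.** Use the stationary kernel $P^w$ with a uniform key and the parameters (5). Start at $o$, take the reward $\mathbf 1\{s=o\}$, and let $\mathcal P=\{\pi^{w'}:w'\in\mathcal W\}$. Lemma 3 gives completeness. The actor $\pi^w$ never fails, so it attains $V^\star(\rho)=1/(1-\gamma^2)$.

A stationary policy that fails with probability $p$ in each hub-gate cycle has value $1/(1-\gamma^2(1-p))$. Its suboptimality is

$$F(p)=\frac{\gamma^2p}{(1-\gamma^2)(1-\gamma^2+\gamma^2p)}.$$

The function $F$ is increasing and concave, with $F(0)=0$ and $F(\beta)\ge\frac R{18}\min\{1,R\beta\}$.

Let $\zeta$ be the probability that $\hat\pi$ plays outside $\mathcal N(v)$ at the hub. Then $p\ge\beta\zeta$, so $F(p)\ge\zeta F(\beta)$. Queries at states other than the hub can be simulated without the key. Treating a draw from $\hat\pi(\cdot|o)$ as one more query, Lemma 4 gives $\mathbb E\zeta\ge1/2$. Together with (6), this proves (a).

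**Upper bound.** Put $\iota=\log(3TR)$ and $\tau=\lceil5R\iota\rceil$. Some rollout is longer than $\tau$ with probability at most $T\gamma^\tau\le(TR)^{-4}$.

Apply Appendix B.3 with $\nu=1$. Three facts justify this.

1. $Q^{\pi^\circ}\in\mathcal Q$, because $\mathbb P^{\pi^\circ}$ is a contraction that maps the closed set $\mathcal Q$ into itself.
2. Step $h\ge0$ is included in a rollout with probability $\gamma^h$. Hence $S_t$ still has conditional mean $V_{f_t}^{\pi_t}(\rho)-V^{\pi_t}(\rho)$.
3. Rollout lengths have second moment at most $2R^2$. Hence $(\mathbb E\Xi^2)^{1/2}=O(TR^2)$, and the two exceptional events contribute $O(1)$.

With $\alpha=R^{-1}\sqrt{\tau d\iota/((m+d\iota)T)}$, inequality (13) gives

$$\mathbb E\,\mathsf{Regret}(T)=\widetilde O\big(R^{3/2}\sqrt{d(d+m)T}+R^2d\big).$$

Thus $T=\widetilde O(d(d+m)R^3/\varepsilon^2)$ rounds suffice. Aborting after $\tau T$ transitions adds at most $R(TR)^{-4}$ to the expected error, which proves (b). ∎
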